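# The Lower α-Mean Criterion with Imprecise Probabilities: A Sharp Complexity Threshold for Global Minimum Cut

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kasperski and Zieliński studied discrete optimization with $K$ cost scenarios whose probabilities lie in given intervals. They proved that minimizing the worst-case lower α-mean is NP-hard for shortest paths, even with precise probabilities, and observed that the same holds for $s$–$t$ cuts and assignments. This paper determines how far that result extends to the global minimum cut problem. Fix $\alpha\in(0,1)$ and the sums $L\le 1\le U$ of the lower and upper probability bounds. If $\alpha\le L<1<U$, then the problem is strongly NP-hard. In every other case it is solved exactly, for arbitrary nonnegative costs, by a randomized quasi-polynomial algorithm, although it has no polynomial algorithm unless FPT = W[1]. For $L<\alpha$ and a graph with $n$ vertices, the running time is $n^{O(\log K+\rho)}$ times a polynomial, where $\rho=1+(U-1)/(\alpha-L)$. The linear dependence on $\rho$ is necessary unless $k$-SUM can be solved with exponent $o(k)$.**

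## I. Introduction

This paper concerns discrete optimization problems in which the element costs are described by a list of $K$ scenarios, and the probability of the $j$th scenario is only known to lie in an interval $[l_j,u_j]$. A solution is evaluated under the least favorable distribution consistent with the intervals. We write $L=\sum_j l_j$ and $U=\sum_j u_j$.

Kasperski and Zieliński [1] examined four criteria in this model. For the expected cost they obtained the approximation ratio $(U-L)/(1-L)$, provided that the deterministic problem is polynomially solvable. Their results for the *lower α-mean*, which averages the cost over the best α-fraction of the outcomes, are negative. For every fixed $\alpha\in(0,1)$, the shortest path version is NP-hard to approximate within any factor, even under a known uniform distribution [1, Theorem 6]. They noted that the argument adapts to other basic problems, including minimum $s$–$t$ cut. In these results the imprecision plays no role, and the lower α-mean behaves like the value at risk. We show that both features disappear for the *global* minimum cut problem.

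Several related cut problems have been studied. Minimizing the largest cost of a cut over all scenarios is polynomial for constant $K$ and strongly NP-hard in general [2]. For precise probabilities, deciding whether some cut has lower α-mean *zero* amounts to the weighted Hedge Cut problem. Ghaffari, Karger and Panigrahi [3] gave a randomized quasi-polynomial algorithm for Hedge Cut, and refinements appear in [4] and [5, Remark A.8]. Jaffke *et al.* [6] gave evidence that no polynomial algorithm exists. If the scenarios are equiprobable and each charges a different single edge, then the criterion discards the most expensive edges of the cut. This variant of connectivity interdiction [7] is solvable in randomized polynomial time [8]. For general scenario costs we know of no earlier subexponential exact algorithm, even when the probabilities are precise.

Our main result is an exact randomized algorithm with running time $n^{(1+\varepsilon)\log_2K+O_\varepsilon(\rho)}$ times a polynomial. It applies to precise probabilities, where $\rho=1$, and to all interval families with $L<\alpha$, where

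$$\rho=\frac{U-L-(1-\alpha)}{1-L-(1-\alpha)}=1+\frac{U-1}{\alpha-L}. \tag{1}$$

At $\alpha=1$ this expression is the approximation ratio of [1]. Here it governs the time needed to find an optimal solution. We complement the algorithm with a reduction showing that the criterion can simulate the maximum over $\lfloor\rho\rfloor$ scenarios, and over any number of scenarios when $\alpha\le L<1<U$. This yields Table I. In particular, precise probabilities admit a quasi-polynomial algorithm, whereas intervals of arbitrarily small total width make the problem NP-hard.

**TABLE I.** Global minimum cut for fixed rational $\alpha\in(0,1)$ and $0\le L\le1\le U$

| Criterion | Range | Complexity |
|---|---|---|
| Lower α-mean | $L<\alpha$, or $L=1$, or $U=1$ | randomized quasi-polynomial; not polynomial unless FPT = W[1] |
| Lower α-mean | $\alpha\le L<1<U$ | strongly NP-hard |
| Value at risk | all $L,U$ | strongly NP-hard |
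| Expected cost, upper α-mean | all $L,U$ | randomized polynomial |

The algorithm uses random contraction [9]. Its two kinds of steps are modeled on the distinction between large and small hedges in [3]. Contracting a constant fraction of the vertices at once, and the accompanying induction, follow [4]. In Hedge Cut, however, a hedge is either paid for or safe to contract. In our problem every scenario may charge the optimal cut, the charges have unrelated scales, and different cuts discard different scenarios. The new ingredient is a cost scale computed from quantiles of the vertex degrees, which is analyzed in Lemma 4. The last two rows of Table I follow easily from known techniques and are included for comparison.

Section II defines the problem and explains the role of $\rho$. Section III presents the algorithm, and Section IV contains the lower bounds. Section V treats the remaining criteria.

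## II. Preliminaries

Let $G=(V,E)$ be a connected undirected multigraph with $n\ge2$ vertices. A *cut* is the set $\partial(W)$ of edges with exactly one end in $W$, where $\emptyset\ne W\subsetneq V$. Edge $e$ has cost $c_{ej}\ge0$ under scenario $S_j$, $j\in[K]=\{1,\dots,K\}$. For $X\subseteq E$ we put $f(X,S_j)=\sum_{e\in X}c_{ej}$. The *cost vector* of $X$ is $(f(X,S_1),\dots,f(X,S_K))$. All data are rational, and $|I|$ denotes the length of the instance.

Given $0\le l_j\le u_j\le1$ with $L\le1\le U$, let $\mathbb P$ be the set of probability vectors $\boldsymbol p$ satisfying $\boldsymbol l\le\boldsymbol p\le\boldsymbol u$. Let $\mathrm F(X,\boldsymbol p)$ be the random cost of $X$ under $\boldsymbol p$, and let $\mathbf{VaR}_y[\mathrm F]=\min\{t:\Pr[\mathrm F\le t]\ge y\}$. For $\alpha\in(0,1)$, the problem **Min-Lower Cut** asks for a cut minimizing

$$\Psi(X)=\max_{\boldsymbol p\in\mathbb P}\ \frac1\alpha\int_0^\alpha\mathbf{VaR}_y[\mathrm F(X,\boldsymbol p)]\,dy .$$

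Throughout, $\beta=1-\alpha$ and $x^+=\max\{x,0\}$. For $\boldsymbol w,\boldsymbol z\in\mathbb R_+^K$ and $A\subseteq[K]$, we write $w(A)=\sum_{j\in A}w_j$ and $\{z>t\}=\{j:z_j>t\}$. The first lemma is an application of the standard greedy rule for probability intervals [10].

*Lemma 1:* If $X$ has cost vector $\boldsymbol z$, then $\alpha\Psi(X)=\int_0^\infty h(\{z>t\})\,dt$, where

$$h(A)=\big(\min\{u(A)-\beta,\ \alpha-L+l(A)\}\big)^+ . \tag{2}$$

*Proof:* The inequality $\mathbf{VaR}_y[\mathrm F]>t$ is equivalent to $y>\Pr[\mathrm F\le t]$. Exchanging the order of integration gives

$$\int_0^\alpha\mathbf{VaR}_y[\mathrm F(X,\boldsymbol p)]\,dy=\int_0^\infty\big(p(\{z>t\})-\beta\big)^+dt . \tag{3}$$

Every $\boldsymbol p\in\mathbb P$ satisfies $p(A)\le\min\{u(A),1-L+l(A)\}$. Start from $\boldsymbol l$ and distribute the remaining mass $1-L$, up to the bounds $u_j$, in nonincreasing order of $z_j$. The resulting vector attains this bound on all sets $\{z>t\}$ simultaneously. ■

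If $L=1$ or $U=1$, then $\mathbb P$ consists of one vector. In this case we call it $\boldsymbol w$ and set $\rho=1$. If $L<\alpha$, we set $\boldsymbol w=\boldsymbol u$ and define $\rho$ by (1). The two conventions agree when both apply. In the remaining case, $\alpha\le L<1<U$, we set $\rho=\infty$. Define

$$H(\boldsymbol z)=\int_0^\infty\big(w(\{z>t\})-\beta\big)^+dt , \tag{4}$$

and let $H(X)$ be the value of $H$ at the cost vector of $X$. Both $H(X)$ and $\Psi(X)$ can be computed in polynomial time by sorting.

*Lemma 2:* If $\rho<\infty$, then $\alpha\Psi(X)\le H(X)\le\rho\,\alpha\Psi(X)$ for every cut $X$.

*Proof:* If $\mathbb P=\{\boldsymbol w\}$, this is (3). Let $L<\alpha$. For every $A\subseteq[K]$,

$$u(A)-\beta\le l(A)+U-L-\beta=l(A)+\rho(\alpha-L)\le\rho\,(\alpha-L+l(A)).$$

Hence $h(A)\le(u(A)-\beta)^+\le\rho h(A)$, and Lemma 1 applies. ■

We will use two consequences of (4), valid for all $t>0$:

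$$w(\{z>t\})\le\beta+H(\boldsymbol z)/t, \tag{5}$$

$$\sum_{j\in[K]} w_j\min\{z_j,t\}=\int_0^t w(\{z>s\})\,ds\le\beta t+H(\boldsymbol z). \tag{6}$$

Inequality (5) holds because the integrand in (4) is nonincreasing.

## III. An Exact Algorithm

By Lemma 2, an optimal cut minimizes $H$ within a factor of $\rho$. In this section we construct a procedure that finds any prescribed cut of this kind with sufficiently large probability. It tosses coins with rational biases, which can be simulated by fair coins in expected polynomial time.

### A. The Contraction Procedure

Fix $\varepsilon>0$ and a rational $\sigma\in(0,1/100)$ such that $1/2+24\sigma\le2^{-1/(1+\varepsilon)}$. Given a rational $\gamma\ge1$, put

$$\eta=8\sigma,\qquad\kappa=\sigma^2/10,\qquad C=\gamma/\sigma,\qquad\nu_0=4C/\sigma^2 .$$

The procedure repeatedly contracts edges and deletes loops. Every cut of the current graph is a cut of $G$, and a cut of $G$ remains a cut as long as none of its edges is contracted. A set of edges *touches* a vertex if one of them is incident to it. Contracting a set that touches $m$ vertices reduces the number of vertices by at least $m/2$.

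For $\theta>0$, let $R(j,\theta)$ be a random set containing each current edge $e$ independently with probability $c_{ej}/(c_{ej}+\theta)$. Since $1+\sum x_i\le\prod(1+x_i)\le\exp(\sum x_i)$ for $x_i\ge0$, every set $Y$ of current edges satisfies

$$\exp\Big(-\frac{f(Y,S_j)}{\theta}\Big)\le\Pr[R(j,\theta)\cap Y=\emptyset]\le\frac{\theta}{\theta+f(Y,S_j)} . \tag{7}$$

Suppose that the current graph has $\nu$ vertices. If $\nu=1$, the procedure fails. If $2\le\nu\le\nu_0$, it returns a uniformly random cut. Otherwise, let $\boldsymbol d(v)$ be the cost vector of $\partial(\{v\})$, and compute

$$\lambda=\min_v H(\boldsymbol d(v)).$$

If $\lambda=0$, the procedure returns the corresponding cut. If $\lambda>0$, let $\mu_j$ be the $\lceil\eta\nu\rceil$th smallest of the $\nu$ numbers $d_j(v)$, and define

$$\tau=\min\{t>0:\ w(\{\mu>t\})+\lambda/t\le\beta\},\qquad b=\lambda/\tau .$$

The function $w(\{\mu>t\})+\lambda/t$ is right-continuous and decreases from $\infty$ to $0$, so $\tau$ exists. It is rational and can be found by sorting the $\mu_j$. Considering the value at $\tau$ and the left limit at $\tau$, we get

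$$w(\{\mu>\tau\})\le\beta-b\le w(\{\mu\ge\tau\}). \tag{8}$$

The procedure now performs one of the following steps, each with probability $1/2$.

**Step A.** Choose $j\in[K]$ uniformly. If $\mu_j>0$, contract $R(j,\eta\mu_j/2)$.

**Step B.** Activate each $j$ with $\mu_j<\tau$ independently with probability $w_j/(w_j+b)$. For each active $j$ draw an independent set $R(j,\theta_j)$, where $\theta_j=\lambda/(w_j+b)$. Contract the union of these sets.

If nothing was contracted, the procedure fails. Otherwise it is repeated on the new graph. There are at most $n$ rounds, so one run takes polynomial time.

### B. Analysis of One Round

Assume that $\nu>\nu_0$ and $\lambda>0$. Fix a cut $X$ of the current graph whose cost vector $\boldsymbol z$ satisfies $H(\boldsymbol z)\le\gamma\lambda$. Let $x_j(v)$ be the cost under $S_j$ of the edges of $X$ incident to $v$, so that $\sum_vx_j(v)=2z_j$. We distinguish two cases, according to whether the following condition holds:

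$$z_j>C\mu_j\quad\text{for every }j\text{ with }\mu_j>0. \tag{9}$$

*Lemma 3:* If (9) fails, then with probability at least $\exp(-2C/\eta)/(2K)$, Step A contracts no edge of $X$ and leaves at most $(1/2+3\eta)\nu$ vertices.

*Proof:* With probability at least $1/K$ we choose $j$ with $\mu_j>0$ and $z_j\le C\mu_j$. Let $R$ be the sampled set. Fewer than $\eta\nu$ vertices have $d_j(v)<\mu_j$, and at most $4C\le\eta\nu$ vertices have $x_j(v)>\mu_j/2$. At any other vertex, the incident edges outside $X$ cost at least $\mu_j/2$ in total. By (7), such a vertex is untouched by $R\setminus X$ with probability at most $\eta$.

The expected number of vertices untouched by $R\setminus X$ is therefore at most $3\eta\nu$. With probability at least $1/2$ this number is at most $6\eta\nu$, and then at most $(1/2+3\eta)\nu$ vertices remain. The event $R\cap X=\emptyset$ is independent of $R\setminus X$, and by (7) it has probability at least $\exp(-2C/\eta)$. ■

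Call $j$ *light* if $z_j\le C\tau$ and *heavy* otherwise. Let $J$ be the set of light scenarios and $D$ the set of heavy ones. The procedure does not know these sets. The next lemma shows that, under (9), the test $\mu_j<\tau$ admits all light scenarios and only a small weight of heavy ones. It also shows that the light scenarios charge many vertices.

*Lemma 4:* If (9) holds, then:

(i) every $j\in J$ has $\mu_j<\tau$, and $w(\{j\in D:\mu_j<\tau\})\le2b$;

(ii) $\sum_{j\in J}w_jz_j\le2C\lambda$;

(iii) at least $4\sigma\nu$ vertices $v$ satisfy $\sum_{j\in J}w_j\min\{d_j(v),\tau\}\ge\sigma\lambda$.

*Proof:* By (9), $\{\mu\ge\tau\}\subseteq D$. Using (8), and (5) with $t=C\tau$, we obtain

$$\beta-b\le w(\{\mu\ge\tau\})\le w(D)\le\beta+\frac{\gamma\lambda}{C\tau}=\beta+\sigma b . \tag{10}$$

This proves (i). Applying (6) with $t=C\tau$ gives

$$\sum_{j\in J}w_jz_j\le\beta C\tau+\gamma\lambda-C\tau\,w(D)\le C\tau b+\gamma\lambda\le2C\lambda,$$

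which is (ii).

To prove (iii), we first show that at least $4\sigma\nu$ vertices satisfy

$$w(\{j\in D:d_j(v)>\tau\})\le\beta-\sigma b. \tag{11}$$

Let $D'=\{j\in D:\mu_j\le\tau\}$. If $w(D')\le b/2$, then (8) gives $w(D)\le\beta-b/2$, and all vertices satisfy (11). Otherwise consider the ratio

$$w(\{j\in D':d_j(v)\le\tau\})\,/\,w(D')\in[0,1].$$

For each $j\in D'$, at least $\eta\nu$ vertices have $d_j(v)\le\mu_j\le\tau$. Thus the average of the ratio over $v$ is at least $\eta$, and the ratio is at least $\eta/2$ for at least $\eta\nu/2=4\sigma\nu$ vertices. For these vertices, (10) bounds the left side of (11) by $\beta+\sigma b-\eta b/4=\beta-\sigma b$.

Now let $v$ satisfy (11), and suppose that $m=\sum_{j\in J}w_j\min\{d_j(v),\tau\}<\sigma\lambda$. The light scenarios with $d_j(v)>\tau$ have weight at most $m/\tau<\sigma b$. Together with (11), this shows that the integrand defining $H(\boldsymbol d(v))$ vanishes for $t\ge\tau$. For $t<\tau$ it is at most $\sigma b+w(\{j\in J:d_j(v)>t\})$, by (10). Hence

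$$H(\boldsymbol d(v))\le\sigma b\tau+m<2\sigma\lambda<\lambda,$$

contrary to the definition of $\lambda$. ■

*Lemma 5:* If (9) holds, then with probability at least $\kappa\exp(-2-2C/\kappa)$, Step B contracts no edge of $X$ and leaves at most $(1-\kappa)\nu$ vertices.

*Proof:* By Lemma 4(ii), $\sum_v\sum_{j\in J}w_jx_j(v)\le4C\lambda$. So the inner sum exceeds $\sigma\lambda/2$ for at most $8C/\sigma\le2\sigma\nu$ vertices. Put $d'_j(v)=d_j(v)-x_j(v)$. By Lemma 4(iii), at least $2\sigma\nu$ vertices satisfy

$$\sum_{j\in J}w_j\min\{d'_j(v),\tau\}\ge\sigma\lambda/2 . \tag{12}$$

Fix such a vertex $v$ and a light scenario $j$. By Lemma 4(i) and (7), the probability that $j$ is active and $R(j,\theta_j)\setminus X$ touches $v$ is at least

$$\frac{w_j}{w_j+b}\cdot\frac{d'_j(v)}{d'_j(v)+\theta_j}=\frac{y_j}{1+y_j},$$

where

$$y_j=\frac{w_jd'_j(v)}{b\,(d'_j(v)+\tau)}\ge\frac{w_j\min\{d'_j(v),\tau\}}{2\lambda}.$$

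These events are independent for different $j$, and $\sum_{j\in J}y_j\ge\sigma/4$ by (12). At least one of them therefore occurs with probability at least $1-1/(1+\sigma/4)\ge\sigma/5$.

Let $Q$ be the fraction of vertices touched by edges outside $X$ that were sampled for light scenarios. We have shown that $\mathbf E[Q]\ge2\sigma^2/5=4\kappa$. Since $Q\le1$, it follows that $\Pr[Q\ge2\kappa]\ge2\kappa$.

Let $Z$ be the sum of $z_j/\theta_j$ over the active light scenarios. Then $\mathbf E[Z]=\sum_{j\in J}w_jz_j/\lambda\le2C$, so $\Pr[Z>2C/\kappa]\le\kappa$. Consequently,

$$\Pr[Q\ge2\kappa\ \text{ and }\ Z\le2C/\kappa]\ge\kappa .$$

The variables $Q$ and $Z$ depend only on which light scenarios are active and on their samples outside $X$. Given this information, their samples avoid $X$ with probability at least $\exp(-Z)$, by (7). Independently of all this, no heavy scenario is active with probability

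$$\prod_{j\in D:\,\mu_j<\tau}\frac1{1+w_j/b}\ge\exp(-2),$$

by Lemma 4(i). When all these events occur, no edge of $X$ is contracted and the number of vertices drops by at least $\kappa\nu$. ■

### C. The Running Time

*Theorem 1:* For every $\varepsilon>0$ there is a constant $a$, depending only on $\varepsilon$, with the following property. Let $\gamma\ge1$, and let $X$ be a cut with $H(X)\le\gamma\min_YH(Y)$, where $Y$ ranges over all cuts. Then one run of the procedure returns $X$, or a cut on which $H$ vanishes, with probability at least

$$n^{-(1+\varepsilon)\log_2K-a\gamma}.$$

*Proof:* Let $q=(1+\varepsilon)\log_2K+a_0\gamma$, where $a_0$ is chosen below. We show by induction on $\nu$ that, from a current graph with $\nu$ vertices in which $X$ is a cut, the success probability is at least $2^{-\nu_0}\nu^{-q}$. This is clear if $\nu\le\nu_0$ or $\lambda=0$. Otherwise $H(X)\le\gamma\lambda$, because $\lambda$ is the value of $H$ on some cut of $G$.

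If (9) fails, we use Lemma 3 and the inequality $1/2+3\eta\le2^{-1/(1+\varepsilon)}$. The success probability is at least $2^{-\nu_0}\nu^{-q}$ times

$$\frac{\exp(-2C/\eta)}{4K}\,2^{q/(1+\varepsilon)}=\frac14\exp(-2C/\eta)\,2^{a_0\gamma/(1+\varepsilon)} .$$

If (9) holds, we use Lemma 5, and the corresponding factor is

$$\frac\kappa2\exp(-2-2C/\kappa)\,(1-\kappa)^{-q}\ge\frac\kappa2\exp(\kappa a_0\gamma-2-2C/\kappa).$$

Since $C=\gamma/\sigma$ and $\gamma\ge1$, both factors are at least 1 for some $a_0$ depending only on $\varepsilon$. This completes the induction. Finally, $2^{-\nu_0}\ge n^{-4\gamma/\sigma^3}$, so we may take $a=a_0+4/\sigma^3$. ■

*Theorem 2:* Let $\alpha\in(0,1)$, and suppose that $L<\alpha$, $L=1$ or $U=1$. For every fixed $\varepsilon>0$ and every rational $r\in[1,\rho]$, a solution of Min-Lower Cut within a factor $r$ of the optimum can be found with probability at least $2/3$ in time

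$$n^{(1+\varepsilon)\log_2K+a\rho/r}\,|I|^{O(1)} .$$

In particular, the choice $r=1$ gives an exact algorithm.

*Proof:* Put $\gamma=\rho/r$. Make at least $2n^{(1+\varepsilon)\log_2K+a\gamma}$ independent runs, and keep the returned cut with the smallest value of $\Psi$. By Lemma 2, a cut on which $H$ vanishes is optimal. By Theorem 1, it therefore suffices to exhibit an $r$-approximate cut that minimizes $H$ within a factor of $\gamma$.

Let $X^*$ minimize $\Psi$ and let $X^0$ minimize $H$. If $H(X^*)\le\gamma H(X^0)$, take $X^*$. Otherwise Lemma 2 gives

$$\alpha\Psi(X^0)\le H(X^0)<H(X^*)/\gamma\le r\,\alpha\Psi(X^*),$$

and we take $X^0$. ■

## IV. Lower Bounds

We now examine the restriction on $L$ and the two terms in the exponent of Theorem 2. The fixed parameters $\alpha$, $L$ and $U$ below are rational, with $0<\alpha<1$ and $0\le L\le1\le U$.

### A. The Threshold and the Dependence on ρ

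Let Min-Max Cut be the problem of minimizing $\max_jf(X,S_j)$ over all cuts.

*Lemma 6:* Let $L<1<U$, and let an instance of Min-Max Cut with $K_0\le\rho$ scenarios be given, where $\rho=\infty$ is allowed. One can add $\lceil U\rceil+1$ scenarios and choose intervals with sums $L$ and $U$ so that, for some $\delta>0$, every cut $X$ satisfies

$$\alpha\Psi(X)=\delta\max_{j\in[K_0]}f(X,S_j).$$

*Proof:* Put $\delta=\alpha-L$ if $L<\alpha$, and $\delta=\min\{\alpha,\,1-L,\,(U-1)/K_0\}$ otherwise. In both cases

$$\alpha-L\le\delta\le\min\{\alpha,1-L\},\qquad(K_0-1)\delta\le U-1 . \tag{13}$$

For $L<\alpha$, the last inequality is exactly the assumption $K_0\le\rho$.

Let $M$ be one plus the sum of all original costs. The scenarios are listed in Table II. The scenarios of the last row share their bounds equally, so no individual bound exceeds 1.

**TABLE II.** The construction in Lemma 6

| Scenarios | Edge costs | Lower bound | Upper bound |
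|---|---|---|---|
| each of $S_1,\dots,S_{K_0}$ | original | $0$ | $\delta$ |
| $S_0$ | $M$ | $L-\alpha+\delta$ | $\beta$ |
| $\lceil U\rceil$ further scenarios, in total | $0$ | $\alpha-\delta$ | $U-\beta-K_0\delta$ |

By (13), all intervals are nonempty and nonnegative. Their bounds sum to $L$ and $U$.

Fix a cut with cost vector $\boldsymbol z$, and let $z^*=\max_{j\in[K_0]}z_j$. Since $G$ is connected, $z_0\ge M>z^*$. For $0\le t<z^*$, the set $A=\{z>t\}$ consists of index 0 and at least one original index. Then $u(A)-\beta\ge\delta$ and $\alpha-L+l(A)=\delta$, so $h(A)=\delta$. For $t\ge z^*$ we have $A\subseteq\{0\}$, so $h(A)=0$. Lemma 1 completes the proof. ■

*Theorem 3:* For any fixed $\alpha\le L<1<U$, Min-Lower Cut is strongly NP-hard, and it is NP-hard to approximate within any factor smaller than 2.

*Proof:* It is NP-complete to decide whether a connected graph has a cut that is a matching [11]. For each vertex, create a scenario in which its incident edges cost 1 and all other edges cost 0. The optimum of Min-Max Cut is 1 if there is a matching cut, and it is at least 2 otherwise. Apply Lemma 6 with $\rho=\infty$. All numerators and denominators in the resulting instance are polynomially bounded. ■

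In the $k$-SUM problem we are given an integer $T\ge1$ and $k\ge2$ nonempty lists of integers from $[0,T]$. We ask whether one number can be chosen from each list so that the sum is $T$. This problem is W[1]-hard with parameter $k$. (The version with a single list is treated in [12], and it reduces to ours by color coding.)

*Theorem 4:* Fix $L<\alpha$, and let $U$ be part of the input. Then $k$-SUM reduces in polynomial time to Min-Lower Cut with $\rho=k+2$ and $K\le2k+5$. Hence Min-Lower Cut is W[1]-hard with parameter $\rho+K$. Moreover, an exact algorithm with running time $g(\rho)|I|^{O(\log K)+o(\rho)}$ would solve $k$-SUM instances of length $N$ in time $g(k+2)N^{o(k)}$.

*Proof:* Join two vertices $s$ and $t$ by $k$ internally disjoint paths. The $i$th path has one edge $e$ for each number $m_e$ of the $i$th list. Under $S_i$, $i\in[k]$, the edges of the $i$th path cost $T$ and the other edges cost 0. Edge $e$ costs $m_e$ under $S_{k+1}$ and $(T-m_e)/(k-1)$ under $S_{k+2}$.

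A cut that does not separate $s$ from $t$ contains at least two edges of some path, so its maximum cost is at least $2T$. Thus a cut of maximum cost at most $T$ contains exactly one edge of each path. Conversely, every such choice of edges is a cut. It costs at most $T$ under both $S_{k+1}$ and $S_{k+2}$ exactly when the chosen numbers sum to $T$.

Now apply Lemma 6 with $U=1+(k+1)(\alpha-L)$. Then $\rho=k+2$ and $\lceil U\rceil\le k+2$. ■

### B. The Dependence on K

In Hedge Cut, the edges of a connected multigraph are colored with $K_0$ colors, and we ask whether some cut uses at most $k\le K_0$ colors. This problem is W[1]-hard with parameter $K_0-k$ [6, Theorem 2]. Hence it has no polynomial algorithm unless FPT = W[1].

*Lemma 7:* An instance with a precise distribution $\boldsymbol p$ can be given intervals with any prescribed sums $L\le1\le U$ by adding $\lceil U\rceil$ scenarios, without changing the lower α-mean or the value at risk of any cut.

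*Proof:* Give $S_j$ the interval $[Lp_j,p_j]$, and add $\lceil U\rceil$ scenarios with zero costs and intervals $[0,(U-1)/\lceil U\rceil]$. The vector $\boldsymbol p$, extended by zeros, belongs to $\mathbb P$. It maximizes the probability of $\{z>t\}$ for every cost vector $\boldsymbol z$ of a cut and every $t\ge0$. ■

*Theorem 5:* For any fixed $\alpha$, $L$ and $U$, Hedge Cut reduces to deciding whether the optimum of Min-Lower Cut is zero, on the same graph and with $K=K_0+O(1)$. Consequently, Min-Lower Cut has no polynomial approximation algorithm with a finite ratio unless FPT = W[1].

*Proof:* Let $\delta=\min\{\alpha,\beta\}/K_0$. For each color, create a scenario of probability $\delta$ in which the edges of that color cost 1 and the other edges cost 0. Add a scenario of probability $\beta-k\delta$ with all costs 1, and a scenario of probability $\alpha-(K_0-k)\delta$ with all costs 0.

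A cut using $k'$ colors has positive cost with probability $\beta+(k'-k)\delta$. By (3), its lower α-mean is zero if and only if $k'\le k$. Now apply Lemma 7. ■

Theorems 2, 3 and 5 give the announced classification.

*Corollary 1:* Fix $\alpha$, $L$ and $U$. Unless every problem in NP has a bounded-error randomized quasi-polynomial algorithm, Min-Lower Cut is NP-hard if and only if $\alpha\le L<1<U$. In the other cases it is solvable in randomized time $|I|^{O(\log|I|)}$, but not in polynomial time unless FPT = W[1].

## V. The Remaining Criteria

The threshold $L=\alpha$ does not arise for the other three criteria of [1]. Recall that the upper α-mean of $\mathrm F$ is $\frac1\beta\int_\alpha^1\mathbf{VaR}_y[\mathrm F]\,dy$.

*Proposition 1:* Fix rational $\alpha\in(0,1)$ and $0\le L\le1\le U$. Minimizing the worst-case value at risk of a cut is strongly NP-hard. The worst-case expected cost and the worst-case upper α-mean can be minimized in randomized polynomial time.

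*Proof:* For the first claim we use a padding argument of the kind used in [13]. Take the Min-Max Cut instance from the proof of Theorem 3, and give each of its $K_0$ scenarios probability $\alpha/K_0$. Add the scenario $S_0$ of Table II with probability $\beta$. The value at risk of a cut now equals its maximum original cost, and Lemma 7 applies.

For the second claim, let $\boldsymbol w$ be the only vector in $\mathbb P$ and $\rho_1=1$ if $L=1$ or $U=1$. Otherwise let $\boldsymbol w=\boldsymbol u$ and $\rho_1=(U-L)/(1-L)$. Put $\hat f(X)=\sum_jw_jf(X,S_j)$. By [1, inequality (14)], the worst-case expected cost is at least $\hat f(X)/\rho_1$, and it is clearly at most $\hat f(X)$. The upper α-mean of a nonnegative variable $\mathrm F$ lies between $\mathbf E[\mathrm F]$ and $\mathbf E[\mathrm F]/\beta$. So, for either criterion, an optimal cut minimizes $\hat f$ within the constant factor $\rho_1/\beta$.

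If $\min\hat f=0$, then a minimizer of $\hat f$ is optimal. Otherwise all cuts within this factor of the minimum can be listed in randomized polynomial time [9], and we select the best one. ■

## VI. Conclusion

For fixed $\alpha$, $L$ and $U$, the NP-hardness of the lower α-mean criterion established in [1] extends to global minimum cut exactly in the range $\alpha\le L<1<U$, unless NP has randomized quasi-polynomial algorithms. Outside this range, which includes the case of precise probabilities, an optimal cut can be found in randomized quasi-polynomial time. Below the threshold, the running time is controlled by the quantity $\rho$, which extends the ratio $(U-L)/(1-L)$ and tends to infinity as $L$ approaches $\alpha$ with $U>1$ fixed.

Several questions remain. The constant $a$ in Theorem 2 is large, so the algorithm is of theoretical interest only, and the best coefficient of $\rho$ in the exponent is unknown to us. We also do not know whether the algorithm can be derandomized. Finally, Theorem 3 excludes only ratios below 2, and it would be interesting to determine the ratio attainable in quasi-polynomial time in the NP-hard range.
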